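# Sparsest DAG Recovery for General Binary Data: A Short Proof by Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable structure learning replaces the edge count of a graph by a continuous penalty. Deng and Aragam (2025) showed that, for every strictly positive distribution on binary vectors, this loses nothing in the population limit: with suitable tuning, the global minimizers of the penalized likelihood are exactly the sparsest representations of the distribution. Their proof invokes a general theorem that requires a finite equivalence class, a Lipschitz adjacency map and bounded level sets. We give a direct proof, which rounds small coefficients to zero and counts the edges that survive. It needs no compactness argument, curvature estimate or minimum signal strength. It also gives an explicit range of valid tuning parameters.

## 1 Introduction

Structure learning asks for a directed acyclic graph (DAG) that accounts for the dependence among observed variables. Many DAGs can represent one distribution, and a standard target is a DAG with as few edges as possible (Raskutti and Uhler, 2018). Differentiable methods search for it by minimizing a penalized loss under a smooth acyclicity constraint (Zheng et al., 2018; Bello et al., 2022).

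A continuous penalty only approximates the number of edges, since a weak edge costs almost nothing. A dense model with many weak edges might therefore score better than every sparsest model. The main theorem of Deng and Aragam (2025, Theorem 3) excludes this for general binary data when the tuning parameters are small. They derive it from the general theory of Deng et al. (2024).

This paper proves the theorem from first principles. Let $s^*$ be the fewest edges in an exact representation, and take any parameter that scores at least as well as a sparsest one. Rounding its small coefficients to zero barely changes the loss. Models with fewer than $s^*$ edges all fit noticeably worse, so at least $s^*$ edges survive. Each of these was already paying the full penalty. Together they leave no room in the score for another edge or for any lack of fit.

The contributions are the following.

1. We prove the theorem in full from two elementary facts: saturated logistic regression returns the conditional probabilities (Lemma 1), and the logistic loss has slope at most one (Lemma 2). Outside results enter only in the statement about Markov equivalence, and they are textbook facts on d-separation.
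2. We replace "sufficiently small" by one explicit inequality (Theorem 3). Every penalty level $\lambda$ is allowed once the threshold $\delta$ is small enough.

## 2 Related work

We describe the existing proofs and the origin of the ideas used here.

**Scores that count edges.** Raskutti and Uhler (2018) introduced the sparsest Markov representation assumption, related it to sparsest permutations, and showed that faithfulness implies it. Theorem 2 is essentially their result, and we reprove it for completeness. For discrete complexity penalties, it is standard to exploit the positive likelihood gap of the finitely many graphs that underfit (e.g. Zuk et al., 2006; Brouillard et al., 2020). We use the same kind of gap.

**Continuous penalties for DAGs.** The closest works are Deng and Aragam (2025) and Deng et al. (2024). The latter introduced the quasi-MCP penalty and proved recovery for models with a finite equivalence class, a Lipschitz adjacency map and bounded level sets. The former checks these conditions for binary data, with two points that need care. The Lipschitz condition is checked for sums of absolute values, whereas the program penalizes sums of squares. Bounded level sets are deduced from strong convexity, whereas the Hessian calculation gives strict convexity. Our proof uses neither condition and treats the sums of squares directly.

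Two later papers prove analogous results for other models. Deng et al. (2026, Theorem 1) treat generalized linear DAGs without interaction terms. Their tuning bounds involve a minimum signal, a lower bound on the Fisher information, a curvature radius and a likelihood gap. Asiaee et al. (2026) treat confounded linear Gaussian models on a compact parameter domain. They already dispense with a finite equivalence class, and they threshold small entries when analyzing sample minimizers. Our comparison with these two papers rests on their stated results, as we have not examined their proofs. The argument below works on the unbounded parameter space and uses only a likelihood gap.

**Capped penalties in sparse optimization.** Capped penalties are known to reproduce the minimizers of $\ell_0$-penalized problems in several settings (Le Thi et al., 2015; Li and Zhang, 2017). Comparing a vector with its thresholded version is a familiar device in that literature, and we claim no novelty for it. Our observation is that this device and the likelihood gap together prove the whole theorem.

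## 3 Preliminaries

We use the model of Deng and Aragam (2025). Let $X=(X_1,\dots,X_p)\in\{0,1\}^p$ have law $P$ and probability table $\boldsymbol p$. This is the multivariate Bernoulli distribution (Dai et al., 2013). **Throughout, $\boldsymbol p>0$**, meaning that every configuration has positive probability.

Graphs have vertex set $[p]=\{1,\dots,p\}$. We write $s_G$ for the number of edges of $G$ and $\mathrm{PA}_G(j)$ for the parents of $j$. Let $\sigma(t)=1/(1+e^{-t})$.

A parameter is a real matrix $\mathbf H=(h^{S,j})$ indexed by $S\subseteq[p]$ and $j\in[p]$. Its logits and its weighted adjacency matrix are

$$
\eta_j(x)=\sum_{S\subseteq[p]}h^{S,j}\prod_{i\in S}x_i,
\qquad
W_{ij}(\mathbf H)=\sum_{S\ni i}\big(h^{S,j}\big)^2 .
$$

The graph $G(\mathbf H)$ has the edge $i\to j$ when $W_{ij}(\mathbf H)>0$, and we call these the edges of $\mathbf H$. Thus

$$
G(\mathbf H)\subseteq G
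\iff
h^{S,j}=0\ \text{ whenever } S\not\subseteq \mathrm{PA}_G(j). \tag{1}
$$

Call $\mathbf H$ *feasible* if $G(\mathbf H)$ is a DAG, which in particular excludes self-loops. These are exactly the parameters allowed by the constraints of the differentiable program.

The population logistic loss and the entropy of $X$ are

$$
\ell(\mathbf H)=\sum_{j=1}^p\mathbb E\Big[\log\big(1+e^{\eta_j(X)}\big)-X_j\,\eta_j(X)\Big],
\qquad
\ell^*=-\mathbb E\log P(X). \tag{2}
$$

## 4 General binary data: Exact representations

We first identify the minimizers of the unpenalized loss. All proofs are in Appendix B.

### 4.1 Equivalence class

For a permutation $\pi$, let $K_\pi$ be the complete DAG with edges $\pi(a)\to\pi(b)$ for $a<b$. Let $\boldsymbol f_\pi$ minimize $\ell(\mathbf H)$ subject to $G(\mathbf H)\subseteq K_\pi$. It exists and is unique by Lemma 1. Its columns are the population logistic regressions of each variable on all products of its predecessors, padded with zeros. Set

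$$
G_\pi=G(\boldsymbol f_\pi),
\qquad
\mathcal E(\boldsymbol p)=\{\boldsymbol f_\pi:\pi\text{ a permutation of }[p]\}.
$$

Deng and Aragam record pairs $(\boldsymbol f_\pi,G_\pi)$. We omit the graph because the parameter determines it.

**Theorem 1.**

(a) *For every $\pi$, drawing $Y_j\sim\mathrm{Bernoulli}(\sigma(\eta_j(Y)))$ in the order $\pi$, with coefficients $\boldsymbol f_\pi$, produces $Y\sim P$.*

(b) *Every feasible $\mathbf H$ satisfies $\ell(\mathbf H)\ge\ell^*$, with equality if and only if $\mathbf H\in\mathcal E(\boldsymbol p)$.*

### 4.2 Minimal equivalence class

Define

$$
s^*=\min_\pi s_{G_\pi},
\qquad
\mathcal E_{\min}(\boldsymbol p)=\{\boldsymbol f_\pi: s_{G_\pi}=s^*\}.
$$

Write $\mathcal M(G)$ for the Markov equivalence class of $G$. Appendix C recalls this notion, together with faithfulness and the sparsest Markov representation (SMR) assumption.

**Theorem 2.** *The graphs of the elements of $\mathcal E_{\min}(\boldsymbol p)$ are exactly the DAGs with fewest edges among those to which $P$ is Markov. If $(G^0,P)$ satisfies SMR or faithfulness, these graphs form $\mathcal M(G^0)$.*

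## 5 Continuous structure learning: Exact recovery

**Regularization.** For $\lambda,\delta>0$, put $c=\lambda\delta/2$. The quasi-MCP penalty is

$$
p_{\lambda,\delta}(t)=
\begin{cases}
\lambda\big(t-\frac{t^2}{2\delta}\big), & 0\le t<\delta,\\[2pt]
c, & t\ge\delta.
\end{cases}
$$

At $t=\delta$ we take the continuous value, as in Deng et al. (2026). We need only the properties

$$
p_{\lambda,\delta}(0)=0,
\qquad
0<p_{\lambda,\delta}(t)\le c\ \text{ for }t>0,
\qquad
p_{\lambda,\delta}(t)=c\ \text{ for }t\ge\delta. \tag{3}
$$

**Score function.** Let $\mathcal O_{\infty,\lambda,\delta}$ be the set of global minimizers, over feasible $\mathbf H$, of

$$
F(\mathbf H)=\ell(\mathbf H)+\sum_{i\ne j}p_{\lambda,\delta}\big(W_{ij}(\mathbf H)\big).
$$

**Recovering the sparsest models.** The loss incurred by using too few edges is measured by

$$
\gamma=\inf\big\{\ell(\mathbf H)-\ell^*:\ \mathbf H\text{ feasible},\ s_{G(\mathbf H)}<s^*\big\}, \tag{4}
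$$

with $\gamma=\infty$ if $s^*=0$. The next statement is Theorem 3 of Deng and Aragam (2025), with an explicit tuning range.

**Theorem 3.** *For every $\boldsymbol p>0$ we have $\gamma>0$, and $\mathcal O_{\infty,\lambda,\delta}=\mathcal E_{\min}(\boldsymbol p)$ whenever $\lambda,\delta>0$ satisfy*

$$
2^p\sqrt\delta+\frac{\lambda\delta}{2}\,s^*<\gamma. \tag{5}
$$

*In particular, this holds for all sufficiently small $\lambda$ and $\delta$. If in addition $(G^0,P)$ satisfies SMR or faithfulness, the graphs of the minimizers form $\mathcal M(G^0)$, so any two of them are Markov equivalent.*

**Remark 1.** The proof applies to every penalty satisfying (3), with $c$ in place of $\lambda\delta/2$ in (5). This includes MCP, SCAD and capped $\ell_1$. If the adjacency matrix is defined by $\sum_{S\ni i}|h^{S,j}|$, the same proof works with $\delta$ in place of $\sqrt\delta$.

## 6 Conclusion

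Exact recovery for general binary data follows from two observations: models with too few edges have a positive likelihood gap, and small coefficients cannot close it. Like the original theorem, the result concerns global minimizers in the population limit. The gap $\gamma$ depends on the unknown distribution, and we have not tried to optimize the term $2^p\sqrt\delta$ in (5).

## Appendix A: Preliminary Technical Results

The first lemma is the classical maximum likelihood fit of a discrete Bayesian network, written in logistic coordinates.

**Lemma 1.** *For every DAG $G$, the loss $\ell$ has a unique minimizer $\mathbf H^G$ on $\{\mathbf H:G(\mathbf H)\subseteq G\}$. It satisfies*

$$
\sigma(\eta_j(x))=P\big(X_j=1\mid x_{\mathrm{PA}_G(j)}\big),
\qquad
\ell(\mathbf H^G)=-\mathbb E\log\prod_{j=1}^pP\big(X_j\mid X_{\mathrm{PA}_G(j)}\big).
$$

The second bounds the cost of rounding.

**Lemma 2.** *Let $\mathbf H$ be feasible and $\varepsilon>0$. Obtain $\mathbf H'$ by setting to zero every entry of absolute value less than $\varepsilon$. Then $\mathbf H'$ is feasible and $\ell(\mathbf H')\le\ell(\mathbf H)+2^p\varepsilon$.*

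## Appendix B: Proofs

### B.1 Proof of Lemma 1

By (1) and (2), the problem separates over columns. Fix $j$ and let $A=\mathrm{PA}_G(j)$. At the point of $\{0,1\}^A$ whose ones form the set $T$, the logit equals $\sum_{S\subseteq T}h^{S,j}$. This linear system is triangular with unit diagonal. Hence every real function on $\{0,1\}^A$ is the logit of exactly one admissible column.

Put $q(a)=P(X_j=1\mid X_A=a)\in(0,1)$. The $j$th summand of $\ell$ is

$$
\sum_{a\in\{0,1\}^A}P(X_A=a)\Big[\log\big(1+e^{\eta_j(a)}\big)-q(a)\,\eta_j(a)\Big].
$$

The weights are positive, and the values $\eta_j(a)$ can be chosen independently. The derivative of $\log(1+e^t)-qt$ is $\sigma(t)-q$, which changes sign once, from negative to positive. So the unique minimizer has $\sigma(\eta_j(a))=q(a)$ for all $a$. At this minimizer,

$$
\log\big(1+e^{\eta_j(x)}\big)-x_j\eta_j(x)=-\log P(x_j\mid x_A).
$$

Take expectations and sum over $j$. ∎

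### B.2 Proof of Lemma 2

Rounding creates no edge, so $\mathbf H'$ is feasible. For $y\in\{0,1\}$, the derivative of $\log(1+e^t)-yt$ lies in $(-1,1)$, and each monomial $\prod_{i\in S}x_i$ is $0$ or $1$. Rounding one entry therefore changes $\ell$ by at most $\varepsilon$. The $k$th node in a topological order has at most $k-1$ parents. By (1), $\mathbf H$ thus has at most $1+2+\dots+2^{p-1}<2^p$ nonzero entries. ∎

### B.3 Proof of Theorem 1

Apply Lemma 1 with $G=K_\pi$, so that $\mathbf H^G=\boldsymbol f_\pi$. By the chain rule, the conditional probabilities in that lemma multiply to $P$. This proves (a) and gives $\ell(\boldsymbol f_\pi)=\ell^*$.

A feasible $\mathbf H$ has $G(\mathbf H)\subseteq K_\pi$ for some $\pi$. Hence $\ell(\mathbf H)\ge\ell^*$, and by uniqueness equality forces $\mathbf H=\boldsymbol f_\pi$. ∎

### B.4 Proof of Theorem 2

We use the facts (D1)–(D3) stated in Appendix C.

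By Lemma 1, the conditional law of $X_j$ given its predecessors in $\pi$ depends only on its parents in $G_\pi$. So $P$ factorizes over $G_\pi$, and is Markov to it by (D1).

Conversely, let $P$ be Markov to $G$. Then $\ell(\mathbf H^G)=\ell^*$ by (D1) and Lemma 1, so $\mathbf H^G\in\mathcal E(\boldsymbol p)$ by Theorem 1(b). Thus $G$ contains some $G_\pi$. It follows that $s_G\ge s^*$, and that equality forces $G=G_\pi$. This proves the first claim.

By (D3), all members of $\mathcal M(G^0)$ have the same number of edges. Under SMR they are therefore exactly the sparsest DAGs to which $P$ is Markov.

It remains to check that faithfulness implies SMR. Let $P$ be faithful to $G^0$ and Markov to $G$, with $s_G\le s_{G^0}$. Every d-separation in $G$ then holds in $G^0$. By (D2), the skeleton of $G$ contains that of $G^0$, and the edge count makes them equal.

Now take a path $i-k-j$ with $i,j$ nonadjacent. Choose a set $Z$ that d-separates $i$ and $j$ in $G$, and hence in both graphs. Since $Z$ blocks this path, in each graph $k$ is a collider on it exactly when $k\notin Z$. The v-structures therefore agree, and $G\in\mathcal M(G^0)$ by (D3). ∎

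### B.5 Proof of Theorem 3

**The gap is positive.** Suppose $s^*>0$. By Lemma 1, $\gamma$ is the least of the finitely many numbers $\ell(\mathbf H^G)-\ell^*$, where $G$ is a DAG with $s_G<s^*$. Each such $\mathbf H^G$ has too few edges to lie in $\mathcal E(\boldsymbol p)$. So each of these numbers is positive by Theorem 1(b).

**Round and count.** Put $v=\ell^*+cs^*$. By Theorem 1(b) and (3), every element of the nonempty set $\mathcal E_{\min}(\boldsymbol p)$ has score at most $v$.

Let $\mathbf H$ be any feasible parameter with $F(\mathbf H)\le v$, and round it at level $\varepsilon=\sqrt\delta$ to obtain $\mathbf H'$. Lemma 2 and (5) give

$$
\ell(\mathbf H')\le\ell(\mathbf H)+2^p\sqrt\delta\le v+2^p\sqrt\delta<\ell^*+\gamma .
$$

By (4), $\mathbf H'$ has at least $s^*$ edges. Choose a set $E$ of exactly $s^*$ of them. Each $(i,j)\in E$ comes from a surviving coefficient, so $W_{ij}(\mathbf H)\ge\delta$ and its penalty is $c$. Therefore

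$$
0\ \ge\ F(\mathbf H)-v\ =\ \big(\ell(\mathbf H)-\ell^*\big)+\sum_{\substack{i\ne j\\ (i,j)\notin E}}p_{\lambda,\delta}\big(W_{ij}(\mathbf H)\big).
$$

All terms on the right are nonnegative, so all vanish. Thus $F(\mathbf H)=v$. Moreover $\mathbf H\in\mathcal E(\boldsymbol p)$ by Theorem 1(b), and $\mathbf H$ has no edge outside $E$ by (3). Hence $\mathbf H\in\mathcal E_{\min}(\boldsymbol p)$.

The minimum of $F$ is therefore $v$, and it is attained exactly on $\mathcal E_{\min}(\boldsymbol p)$. The statement about Markov equivalence now follows from Theorem 2. ∎

## Appendix C: Supplementary Definitions

The law $P$ is *Markov* to a DAG $G$ if every d-separation in $G$ is a conditional independence of $P$. It is *faithful* to $G$ if its conditional independences are exactly the d-separations of $G$. The *Markov equivalence class* $\mathcal M(G)$ consists of the DAGs with the same d-separations as $G$.

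The pair $(G^0,P)$ satisfies *SMR* if $P$ is Markov to $G^0$, and $s_G>s_{G^0}$ for every DAG $G\notin\mathcal M(G^0)$ to which $P$ is Markov (Raskutti and Uhler, 2018).

The following standard facts are used only in Appendix B.4.

- **(D1)** $P$ is Markov to $G$ if and only if $P(x)=\prod_jP(x_j\mid x_{\mathrm{PA}_G(j)})$ for all $x$ (Lauritzen, 1996, Theorem 3.27).
- **(D2)** Two distinct nodes of a DAG are nonadjacent if and only if some set of other nodes d-separates them (Verma and Pearl, 1990).
- **(D3)** Two DAGs are Markov equivalent if and only if they have the same skeleton and the same v-structures. A v-structure is a triple $i\to k\leftarrow j$ with $i,j$ nonadjacent (Verma and Pearl, 1990).
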